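# What Cycles Cost in Binary Code Box Embeddings: The Lasso Penalty, Feedback Vertex Sets and Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-vertex binary code box embeddings model directed cycles by letting each vertex switch dimensions off, and they are regularized by a lasso penalty on doing so. We determine how small this penalty can be when the dimension and the decision threshold are unrestricted. With codes in $\{0,1\}$, the minimum is exactly the feedback vertex number of the graph's one-way edges. The answer changes if non-edge energies must exceed the threshold by a factor $1+\varepsilon$. With codes in $[0,1]$, the worst case over $n$-vertex graphs is then $\Theta(\min(\varepsilon,1)n^2)$. For graphs with a feedback vertex set of size $f$ and $0<\varepsilon<1/2$, the worst case is $\Theta(f)$ up to $\varepsilon=1/f$ and $\Theta(\varepsilon^2f^3)$ up to $\varepsilon=1/\sqrt f$. Beyond that it is $2^{(1-H(1/2+\varepsilon))f+O(\log f)}$, where $H$ is the binary entropy. For $\varepsilon>1/2$ it is unbounded, even when $f=1$. The bounds in terms of $f$ hold for both kinds of code, and all results hold at every temperature.

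## 1 Introduction

Directed graphs such as citation networks and taxonomies are often close to acyclic. A classical measure of this closeness is the *feedback vertex number*, the fewest vertices whose removal leaves no directed cycle. For example, a hierarchy of web pages with one index page, which links to the top and is linked from every leaf, has feedback vertex number one. One would hope that a model built for hierarchies needs only a small adjustment to represent such a graph.

Box embeddings [7, 16] represent every directed acyclic graph [6], but Zhang, Boratko, Musco and McCallum [18] showed that they cannot represent a directed cycle of length three or more. Their remedy, VBC-Box, gives each vertex a code in $[0,1]^d$ that weights the dimensions. All-ones codes recover ordinary boxes. To retain the inductive bias of boxes, they penalize the $\ell^1$ distance of the codes from all ones.

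Zhang et al. prove that VBC-Box models every directed graph, by a construction whose penalty on $n$ vertices is $(n-2)\binom n2$ [18, Theorem 6]. They also use feedback vertex sets to bound the dimension [18, Theorem 8]. Other theory for directed embeddings studies dimension, precision and robustness [5, 6, 11]. To our knowledge, the penalty that a graph requires has not been analyzed. It is the quantity that decides which graphs the regularizer favors.

In this work we determine that penalty, allowing any dimension and any threshold. Our contributions are as follows.

- With $\{0,1\}$ codes, the least penalty equals the feedback vertex number of the one-way edges (Theorem 1).
- With $[0,1]$ codes and relative margin $\varepsilon$, the cubic penalty can be lowered to $O(\min(\varepsilon,1)n^2)$. Random tournaments show that this is optimal (Theorem 2).
- The penalty is bounded by a function of the feedback vertex number $f$ when $\varepsilon<1/2$, and not when $\varepsilon>1/2$. For fixed $0<\varepsilon<1/2$ this function is exponential in $f$, and we find its exact exponential rate (Theorems 3 and 4).

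The rate is that of *random access codes* [4]. The reason is that, in a cheap embedding of a large graph, most vertices have codes close to all ones. Their side lengths alone must then tell each of the $f$ feedback vertices which way the edge between them points.

## 2 Background

Let $G=(\mathcal V,\mathcal E)$ be a simple directed graph on $n$ vertices. An edge $(u,v)$ is *one-way* if $(v,u)\notin\mathcal E$, and $G^\circ$ is the subgraph of one-way edges. Put $s(u,v)=1$ if $(u,v)$ is a one-way edge, $s(u,v)=-1$ if $(v,u)$ is, and $s(u,v)=0$ otherwise.

We write $\operatorname{fvs}(G)$ for the feedback vertex number, counting 2-cycles as cycles. The members of a chosen feedback vertex set are called *hubs*. The symbols $\kappa$ and $C$ denote positive absolute constants, which may change between uses.

### 2.1 Binary Code Box Embeddings

Fix any temperatures $\tau,\nu\ge0$. Let $\operatorname{LSE}_t(a,b)=t\ln(e^{a/t}+e^{b/t})$, with $\operatorname{LSE}_0=\max$. For $I=(x^-,x^+)$ and $J=(y^-,y^+)$, define

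$$\operatorname{len}(I)=\operatorname{LSE}_\nu(x^+-x^-,0),$$
$$\operatorname{ov}(I,J)=\operatorname{LSE}_\nu\big(-\operatorname{LSE}_\tau(-x^+,-y^+)-\operatorname{LSE}_\tau(x^-,y^-),\,0\big).$$

The overlap is symmetric and is at most either length.

In each dimension $i\le d$, a VBC-Box embedding [18] gives vertex $v$ an interval $I_i(v)$ with $\operatorname{len}(I_i(v))>0$ and a code $c_i(v)\in[0,1]$. With the convention $0\cdot\infty=0$, its energy is

$$\mathrm E(u,v)=\sum_{i=1}^d c_i(u)c_i(v)\ln\frac{\operatorname{len}(I_i(v))}{\operatorname{ov}(I_i(u),I_i(v))}.$$

### 2.2 Margin and Penalty

An embedding *models $G$ with margin* $\varepsilon\ge0$ if there is a $T>0$ such that, for all $u\ne v$,

$$\mathrm E(u,v)<T\ \text{ if }(u,v)\in\mathcal E,\qquad \mathrm E(u,v)\ge(1+\varepsilon)T\ \text{ otherwise.}$$

Margin zero is the notion of modeling in [18]. Positive margin is the analogue of the robustness of Bhattacharjee and Dasgupta [5].

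The *penalty* is $\sum_{i,v}(1-c_i(v))$, the regularizer of [18, Section 4.5] applied to per-vertex codes. Let $\Lambda_\varepsilon(G)$ be its infimum over embeddings, of any dimension, that model $G$ with margin $\varepsilon$. Let $\Lambda^{\rm bin}_\varepsilon(G)\ge\Lambda_\varepsilon(G)$ be the same infimum for codes in $\{0,1\}$.

Codes close to one can be rounded up at a small cost in margin.

**Lemma 1.** *Let $0\le\varepsilon'<\varepsilon$ and $\eta=\eta(\varepsilon,\varepsilon')=1-\sqrt{(1+\varepsilon')/(1+\varepsilon)}$. In an embedding with margin $\varepsilon$, replace any collection of codes that are at least $1-\eta$ by $1$. The result models the same graph with margin $\varepsilon'$.*

*Proof.* No energy decreases, and none grows by more than a factor $(1-\eta)^{-2}$. Use the threshold $T(1-\eta)^{-2}$. □

### 2.3 Height Systems

A *height system* assigns each vertex a code $c_i(v)\in[0,1]$ and a height $\ell_i(v)\in\mathbb R$ in each of finitely many dimensions. Its *climb* and *drop* are

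$$U(u,v)=\sum_i c_i(u)c_i(v)\big(\ell_i(v)-\ell_i(u)\big)_+,\qquad D(u,v)=\sum_i c_i(u)c_i(v)\big(\ell_i(u)-\ell_i(v)\big).$$

Thus $D(u,v)=U(v,u)-U(u,v)$. The system is *$\varepsilon$-feasible* for $G$ if $U\le1$ on every edge and $D>\varepsilon$ on every one-way edge.

**Lemma 2.** *An embedding that models $G$ with margin $\varepsilon$ yields an $\varepsilon$-feasible system with the same codes. Conversely, an $\varepsilon$-feasible system yields an embedding with margin $\varepsilon$ that has the same codes, together with $\binom n2$ further dimensions in which every code is $1$.*

In other words, both penalties can be computed over height systems, and neither depends on the temperatures. The heights are rescaled logarithms of side lengths. The proof is in Appendix A.

## 3 The Penalty of a General Graph

### 3.1 Without a Margin

**Theorem 1.** *For every simple directed graph, $\Lambda^{\rm bin}_0(G)=\operatorname{fvs}(G^\circ)$.*

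*Proof.* The lower bound is the potential argument of [18, Theorem 3]. In a $0$-feasible system, put $g(v)=\sum_i\ell_i(v)$. If $u$ and $v$ have all-ones codes, then $D(u,v)=g(u)-g(v)$. Such vertices therefore span no cycle of $G^\circ$. The remaining vertices form a feedback vertex set of $G^\circ$, and each costs at least $1$.

Conversely, let $F$ be a feedback vertex set of $G^\circ$. Choose $g:\mathcal V\to[0,1)$ strictly decreasing along the edges of $G^\circ-F$. For each $w\in F$, create a dimension with heights $\ell_w(v)=s(w,v)$, with code $0$ at $w$ and code $1$ elsewhere. Add one dimension with all codes $1$, whose heights make the total height of each vertex $v$ equal to $g(v)$.

Let $(u,v)$ be a one-way edge. If $u\in F$, its zero code removes the term $\ell_u(u)-\ell_u(v)=-1$ from $g(u)-g(v)$. If $v\in F$, its zero code removes $\ell_v(u)-\ell_v(v)=-1$. Hence

$$D(u,v)=g(u)-g(v)+|\{u,v\}\cap F|>0.$$

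Scaling all heights down gives $U\le1$. The penalty is $|F|$. □

Subdividing every edge removes 2-cycles and preserves the feedback vertex number. Computing $\Lambda_0^{\rm bin}$ is therefore NP-hard [13].

### 3.2 With a Margin

On bounded-degree graphs without 2-cycles, the penalty at any fixed positive margin remains proportional to the feedback vertex number.

**Proposition 1.** *Let $\Delta$ be the maximum of in-degree plus out-degree in $G$. For every $\varepsilon>0$,*

$$\big(1-(1+\varepsilon)^{-1/2}\big)\operatorname{fvs}(G^\circ)\le\Lambda_\varepsilon(G)\le\Lambda^{\rm bin}_\varepsilon(G)\le(\Delta+1)\operatorname{fvs}(G).$$

*Proof.* Round up every code that is at least $1-\eta(\varepsilon,0)$. By Lemma 1 and the first part of the preceding proof, the vertices whose codes are still not all ones form a feedback vertex set of $G^\circ$. Each of them costs more than $\eta(\varepsilon,0)$.

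For the upper bound, let $F$ be a feedback vertex set of $G$. Create an *order dimension*, with code $0$ on $F$ and code $1$ elsewhere, whose heights fall by at least $1+\varepsilon$ along every edge of $G-F$. Give each hub $w$ two more dimensions:

- one with height $1+\varepsilon$ at $w$ and code $0$ at the in-neighbors of $w$;
- one with height $-(1+\varepsilon)$ at $w$ and code $0$ at the out-neighbors of $w$.

In these two dimensions all other heights are $0$ and all other codes are $1$. Every edge has $U=0$, and every one-way edge drops by at least $1+\varepsilon$ in some dimension. The penalty is at most $(\Delta+1)|F|$. □

Dense graphs can cost far more than their feedback vertex number, which is at most $n$.

**Theorem 2.** *Every simple directed graph on $n$ vertices has $\Lambda_\varepsilon(G)\le2\min(\varepsilon,1)n^2$ for all $\varepsilon>0$. With probability tending to $1$ as $n\to\infty$, a uniformly random tournament has $\Lambda_\varepsilon(G)\ge\kappa\min(\varepsilon,1)n^2$ for all $\varepsilon>0$.*

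*Proof.* For $\varepsilon\ge1$, the upper bound follows from Proposition 1. For $\varepsilon<1$, put $\delta=\min(2\varepsilon,1)$. Give each vertex $w$ a dimension with height $1$ at $w$ and $0$ elsewhere. Set $c_w(u)=1-\delta$ if $s(u,w)=1$, and $c_w(u)=1$ otherwise.

Then $U(u,v)=c_v(u)\le1$. A one-way edge has $D(u,v)=c_u(v)-c_v(u)=\delta>\varepsilon$. The penalty is at most $\delta\binom n2$.

The lower bound is proved in Appendix B. □

In particular, $\Lambda_0(G)=0$ for every graph. With fractional codes, the regularizer distinguishes between graphs only when a margin is required.

## 4 Graphs with a Small Feedback Vertex Set

In this section we ask whether the degree can be removed from Proposition 1. For an integer $f\ge1$, define

$$\Lambda(f,\varepsilon)=\sup\{\Lambda_\varepsilon(G):\operatorname{fvs}(G)\le f\},$$

where $G$ may have any number of vertices. Define $\Lambda^{\rm bin}(f,\varepsilon)$ in the same way.

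### 4.1 A Threshold at Margin One Half

**Theorem 3.** *If $\varepsilon>1/2$, then $\Lambda(1,\varepsilon)=\infty$.*

*Proof.* Take $N$ directed triangles that share one vertex $w$ and are otherwise disjoint. Let $\eta=\eta(\varepsilon,1/2)$, and suppose the penalty is less than $\eta N$. In some triangle $w\to a\to b\to w$, all codes of $a$ and $b$ exceed $1-\eta$. Round them up. Lemmas 1 and 2 give a $\frac12$-feasible system in which

$$1<D(w,a)+D(b,w)=\sum_ic_i(w)\big(\ell_i(b)-\ell_i(a)\big)\le U(a,b)\le1.$$

This contradiction shows that the penalty is at least $\eta N$. □

Below this threshold the penalty is bounded independently of the size of the graph. Write $R(\varepsilon)=1-H(\frac12+\varepsilon)$, where $H$ is the binary entropy in bits.

**Theorem 4.** *For all $f\ge1$ and $0<\varepsilon<1/2$,*

$$\kappa\,(f+\varepsilon^2f^3)\,e^{\kappa\varepsilon^2f}\le\Lambda(f,\varepsilon)\le\Lambda^{\rm bin}(f,\varepsilon)\le C\,(f+\varepsilon^2f^3)\,e^{C\varepsilon^2f},\tag{1}$$

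$$\frac{\varepsilon}{6}\,2^{R(\varepsilon)f}\le\Lambda(f,\varepsilon)\le\Lambda^{\rm bin}(f,\varepsilon)\le Cf^6\,2^{R(\varepsilon)f}.\tag{2}$$

Table 1: Worst-case penalty for either kind of code. The first three rows assume $\varepsilon<1/2$.

| Margin | Penalty |
|---|---|
| $0<\varepsilon\le1/f$ | $\Theta(f)$ |
| $1/f\le\varepsilon\le1/\sqrt f$ | $\Theta(\varepsilon^2f^3)$ |
| $1/\sqrt f\le\varepsilon<1/2$ | $2^{R(\varepsilon)f+O(\log f)}$ |
| $\varepsilon>1/2$ | $\infty$ |

### 4.2 Construction

We need a small set of binary words whose convex hull contains a cube.

**Lemma 3.** *For every integer $z\ge1$ and $0<\beta\le1/2$, some $\mathcal C\subseteq\{0,1\}^z$ has $[\frac12-\beta,\frac12+\beta]^z\subseteq\operatorname{conv}\mathcal C$ and*

$$|\mathcal C|\le C\min\big(z\,e^{C\beta^2z},\ z^5\,2^{R(\beta)z}\big).$$

Both estimates are essentially known. The first comes from random polytopes [8, 14], and the second from classical random access codes [4]. Appendix C gives a short proof.

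**Proposition 2.** *Suppose $G$ has a feedback vertex set of size at most $f$, partitioned into $k$ blocks of size at most $z$. Let $\mathcal C$ be as in Lemma 3. If $\varepsilon<\beta/k$, then $\Lambda_\varepsilon^{\rm bin}(G)\le f(|\mathcal C|+z+1)$.*

*Proof.* Within each block, identify the hubs with distinct coordinates of $\{0,1\}^z$. For each block $B$ and each vertex $u\notin B$, choose a probability distribution $\lambda_{u,B}$ on $\mathcal C$ such that

$$\sum_{x\in\mathcal C}\lambda_{u,B}(x)\,x_w=\tfrac12+\beta s(u,w)\qquad\text{for all }w\in B.$$

We use three kinds of dimension. Unspecified codes are $1$ and unspecified heights are $0$.

1. For each block $B$ and word $x\in\mathcal C$, there is a dimension in which $w\in B$ has code $x_w$ and $u\notin B$ has height $\lambda_{u,B}(x)/k$.
2. For each hub $w$, there is a dimension in which $w$ has height $1/(2k)$. A hub $w'$ in the same block has code $0$ if $s(w,w')=-1$.
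3. There is one order dimension, as in Proposition 1.

The penalty is at most $f|\mathcal C|+fz+f$.

In the first two kinds of dimension, the heights of each vertex are nonnegative and sum to at most $1$. The order dimension adds no climb to any edge. Thus $U\le1$ on all edges.

Let $h(u,v)=k\sum_ic_i(u)c_i(v)\ell_i(u)$, summed over the first two kinds. These dimensions contribute $(h(u,v)-h(v,u))/k$ to $D(u,v)$. A block not containing $u$ contributes $\frac12+\beta s(u,v)$ to $h(u,v)$ if it contains $v$, and $1$ otherwise. If $u$ is a hub, its own dimension contributes $\frac12$, unless $v$ has code $0$ there. There are four cases.

- If $v$ is a hub and $u$ is not, then $h(u,v)=k-\frac12+\beta s(u,v)$ and $h(v,u)=k-\frac12$. So $D(u,v)=\beta s(u,v)/k$. By antisymmetry the same formula holds with the roles exchanged.
- If $u,v$ are hubs in different blocks, then $h(u,v)=k-1+\beta s(u,v)$. So $D(u,v)=2\beta s(u,v)/k$.
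- If $u,v$ are hubs in the same block, then $D(u,v)=s(u,v)/(2k)$.
- If neither is a hub, then $h(u,v)=h(v,u)=k$. The order dimension gives $D(u,v)>\varepsilon$ whenever $(u,v)$ is an edge.

Every one-way edge therefore has $D>\varepsilon$, and Lemma 2 applies. □

*Proof of the upper bounds in Theorem 4.* First use one block, with $z=f$ and $\beta>\varepsilon$ sufficiently close to $\varepsilon$. This gives the upper bound in (2), and also the bound $Cf^2e^{C\varepsilon^2f}$.

For (1), put $z=\lceil16\varepsilon^2f^2\rceil$. If $z\ge f$, then $f^2\le f+16\varepsilon^2f^3$, so the one-block bound suffices. Otherwise use $k=\lceil f/z\rceil<2f/z$ blocks, allowing empty ones, and take $\beta=1/(2\sqrt z)$. Then $\beta/k>\sqrt z/(4f)\ge\varepsilon$ and $|\mathcal C|=O(z)$. The penalty is $O(fz)=O(f+\varepsilon^2f^3)$. □

### 4.3 Lower Bound

We now show that every cheap embedding of a suitable graph must contain a comparable family of words. The obstacle is that an edge limits only the climb, so a single edge permits arbitrarily large descents. We control descents with a long path and one chord.

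**Proposition 3.** *Let $f\ge1$, $0<\varepsilon'<\varepsilon$ and $P>0$. There is a graph $G$ without 2-cycles, with a feedback vertex set $F$ of size $f$, such that every embedding of $G$ with margin $\varepsilon$ and penalty at most $P$ satisfies*

$$\max_i|\langle c_i,x\rangle|\ge\varepsilon'\|x\|_1\qquad\text{for all }x\in\mathbb R^F,\tag{3}$$

*where $c_i=(c_i(w))_{w\in F}$.*

*Proof.* Choose $\varepsilon_1\in(\varepsilon',\varepsilon)$ and put $\eta=\eta(\varepsilon,\varepsilon_1)$. Choose a positive integer $M$ with $(\varepsilon_1M-\frac12)/(M+2)\ge\varepsilon'$.

For $\sigma\in\{\pm1\}^F$, a *$\sigma$-gadget* is a directed path $v_0\to\dots\to v_{M+2}$ on new vertices, with the following additional edges:

- the chord $(v_0,v_{M+2})$;
- $(w,v_0)$ and $(v_{M+2},w)$ for every $w\in F$;
- for $1\le j\le M+1$ and $w\in F$, the edge $(v_j,w)$ if $(-1)^j\sigma_w=1$, and $(w,v_j)$ otherwise.

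Let $G$ contain more than $P/\eta$ gadgets for each $\sigma$. Deleting $F$ leaves an acyclic graph.

Fix an embedding and a vector $x$, and choose $\sigma$ with $x_w=\sigma_w|x_w|$. The path vertices of some $\sigma$-gadget have total penalty less than $\eta$. Round their codes up and pass to an $\varepsilon_1$-feasible system. The hub codes are unchanged. For path vertices $v,v'$ and a hub $w$, we now have

$$D(v',w)-D(v,w)=\sum_ic_i(w)\big(\ell_i(v')-\ell_i(v)\big).\tag{4}$$

Define $r_i=\sum_{j=2}^{M+1}(-1)^j(\ell_i(v_j)-\ell_i(v_{j-1}))$. Since $(-1)^j\sigma_wD(v_j,w)>\varepsilon_1$ for $1\le j\le M+1$, equation (4) gives

$$\sigma_w\sum_ic_i(w)\,r_i>2\varepsilon_1M\qquad\text{for all }w\in F.\tag{5}$$

Let $a_i$ be the total ascent of $\ell_i$ along the whole path, and let $b_i=(\ell_i(v_0)-\ell_i(v_{M+2}))_+$. The total descent is at most $a_i+b_i$, so $|r_i|\le2a_i+b_i$. Each path edge has climb at most $1$, so $\sum_ia_i\le M+2$.

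We also have $D(v_{M+2},w)>0>D(v_0,w)$. By (4) and the chord,

$$\sum_ic_i(w)b_i\le\sum_ic_i(w)\big(\ell_i(v_{M+2})-\ell_i(v_0)\big)_+\le U(v_0,v_{M+2})\le1.$$

Hence $\sum_ib_i|\langle c_i,x\rangle|\le\|x\|_1$. Multiply (5) by $|x_w|$ and sum over $w$ to obtain

$$2\varepsilon_1M\|x\|_1\le\sum_ir_i\langle c_i,x\rangle\le2(M+2)\max_i|\langle c_i,x\rangle|+\|x\|_1.$$

The choice of $M$ now gives (3). □

In other words, the convex hull of the vectors $\pm c_i$ must contain the cube $[-\varepsilon',\varepsilon']^F$. Appendix D shows that this is expensive, and completes the proof of Theorem 4.

### 4.4 Limitations

Our lower bounds hold in every dimension and at every threshold. Our constructions use $\binom n2$ unpenalized dimensions, and their threshold may grow with the graph.

The margin compares energies by their ratio. Zhang et al. [18, Appendix C] instead consider an additive gap $\gamma$ between edge and non-edge probabilities $e^{-\mathrm E}$. Since $e^{-a}-e^{-(1+\varepsilon)a}\le\varepsilon/e$ for $a\ge0$, such a gap implies margin $\varepsilon$ for every $\varepsilon<e\gamma$. Our lower bounds therefore apply to that notion too. We make no such claim for the upper bounds.

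We do not treat global codes, the endpoint $\varepsilon=1/2$ of Theorems 3 and 4, or the solutions found by gradient descent.

## 5 Conclusion

With $\{0,1\}$ per-vertex codes and no margin, the least lasso penalty is exactly the feedback vertex number of the one-way edges. A margin makes high-degree feedback vertices expensive. At any fixed margin in $(0,1/2)$, the worst-case cost of $f$ such vertices grows exponentially, at the rate of random access codes. Above $1/2$, a single one can force a penalty linear in the size of the graph.

## A Equivalence of Embeddings and Height Systems

*Proof of Lemma 2.* Given an embedding with threshold $T$, put $\ell_i(v)=T^{-1}\ln\operatorname{len}(I_i(v))$. The overlap is at most either length, so $\mathrm E(u,v)\ge T\,U(u,v)$. The overlap is symmetric, so on every edge, where the energy is finite,

$$\mathrm E(v,u)-\mathrm E(u,v)=T\,D(u,v).$$

Thus $U<1$ on edges and $D>\varepsilon$ on one-way edges.

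Conversely, take an $\varepsilon$-feasible system. For each unordered pair, define $S_{uv}\ge0$ by

$$S_{uv}=\begin{cases}1-U(u,v)&\text{if }(u,v)\text{ is a one-way edge},\\ 0&\text{if both directions are edges},\\ 2+\varepsilon&\text{if neither is.}\end{cases}$$

Then $\mathrm E^*(u,v)=U(u,v)+S_{uv}$ is at most $1$ on edges and exceeds $1+\varepsilon$ on non-edges. Choose $\theta>1$ such that $\mathrm E^*>(1+\varepsilon)\theta$ on all non-edges.

First let $\tau=\nu=0$, and let $M$ be large. In dimension $i$, keep the codes and give $v$ the interval $[0,e^{M\ell_i(v)}]$. These dimensions contribute exactly $M\,U(u,v)$ to the energy.

For each pair $\{a,b\}$, add a dimension with all codes $1$. Give $a$ the interval $[0,1]$, give $b$ the interval $[1-e^{-MS_{ab}},\,2-e^{-MS_{ab}}]$, and give every other vertex $[0,2]$. This adds $MS_{ab}$ to the energies of $(a,b)$ and $(b,a)$, and at most $\ln2$ to any other energy.

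Hence $\mathrm E=M\mathrm E^*+O(n^2)$. For large $M$, all the required inequalities hold strictly with $T=\theta M$.

For other temperatures we dilate, as in the proof of [18, Theorem 1]. All the overlaps above are positive, and $|\operatorname{LSE}_t-\max|\le t\ln2$. If all endpoints are multiplied by a factor tending to infinity, the energies therefore converge to their zero-temperature values. The strict inequalities persist for a large enough factor. □

## B Random Tournaments

*Proof of the lower bound in Theorem 2.* There is an absolute constant $\delta\in(0,1/2)$ such that, with probability tending to $1$, a random tournament has three properties.

1. Every in-degree and out-degree is at least $0.4n$.
2. For any disjoint sets $A,B$ of size at least $n/5$, at least $n^2/100$ edges go from $A$ to $B$.
3. No skew-symmetric real matrix of rank at most $\delta n$ is positive on all but at most $\delta n^2$ edges.

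The first two follow from Chernoff and union bounds.

The third follows by the counting method of [3], with errors allowed as in [1]. Warren's theorem [17], in the form that allows zero signs [2], says that $m$ polynomials of degree at most $2$ in $l\le m$ real variables have at most $(16em/l)^l$ sign patterns. Factoring an $n\times n$ matrix of rank at most $r=\lfloor\delta n\rfloor$ uses $2rn$ variables, so there are at most $(8en/r)^{2rn}$ patterns. Including the choice and direction of the exceptional edges, at most $2^{O(\delta\log(1/\delta))n^2}$ tournaments violate property 3. For small $\delta$ this is $o(2^{\binom n2})$.

The penalty is nondecreasing in the margin, so assume $\varepsilon\le1$. Suppose that an $\varepsilon$-feasible system has penalty $P\le\delta^2\varepsilon n^2/1000$. Shift each $\ell_i$ to have median zero. Put

$$p_i(v)=1-c_i(v),\qquad q_i(v)=c_i(v)\ell_i(v).$$

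Call dimension $i$ *costly* if $\|p_i\|_1>n/100$. There are at most $\delta^2n/10$ costly dimensions. In any other dimension, all but at most $n/50$ vertices have code at least $1/2$. We call these vertices *active*.

For a dimension that is not costly, and any set $S$ with $|S|\le n/2$, we claim that

$$\sum_{(u,v)\in\mathcal E,\ u\notin S,\ v\in S}c_i(u)c_i(v)\ge\frac n{200}\sum_{v\in S}c_i(v).$$

If $|S|\le n/4$, property 1 gives each $v\in S$ at least $0.13n$ active in-neighbors outside $S$, which suffices. Otherwise apply property 2 to the active vertices outside and inside $S$. The left side is then at least $n^2/400\ge n|S|/200$. This proves the claim, and the same bound holds for edges leaving $S$.

Apply the bound to edges entering $\{\ell_i>t\}$ and to edges leaving $\{\ell_i<-t\}$, and integrate over $t>0$. Dimension $i$ contributes at least $n\|q_i\|_1/200$ to the total climb over all edges. That total is at most $n^2/2$, so

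$$\sum_{i\text{ not costly}}\|q_i\|_1\le100n.$$

At most $\delta n/10$ of these dimensions have $\|q_i\|_1>1000/\delta$. Let $J$ be the set of dimensions that are not costly and have $\|q_i\|_1\le1000/\delta$.

The contribution of dimension $i$ to $D(u,v)$ is

$$q_i(u)c_i(v)-q_i(v)c_i(u)=\big[q_i(u)-q_i(v)\big]+\big[q_i(v)p_i(u)-q_i(u)p_i(v)\big].$$

Let $N$ be the sum of the second bracket over $i\in J$. The first brackets over $J$ sum to a matrix of rank at most $2$, and each dimension outside $J$ contributes rank at most $2$. So $D-N$ is skew-symmetric, and for large $n$ its rank is at most $\delta^2n/5+\delta n/5+2\le\delta n$.

On the other hand,

$$\sum_{(u,v)\in\mathcal E}|N(u,v)|\le\sum_{i\in J}\|q_i\|_1\|p_i\|_1\le\frac{1000P}{\delta}\le\delta\varepsilon n^2.$$

Since $D>\varepsilon$ on every edge, $D-N$ is positive on all but at most $\delta n^2$ edges. This contradicts property 3. □

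## C Small Sets of Words

*Proof of Lemma 3.* We use the net theorem of Haussler and Welzl [12], which Naszódi [15] applied to polytope approximation in a similar way. For a finitely supported distribution on $\mathbb R^z$ and $0<p\le1$, it gives $O((z/p)\log(2/p))$ support points that meet every closed halfspace of probability at least $p$.

Let $\sigma$ be uniform on $\{\pm1\}^z$. Suppose that

$$\Pr\big[\langle\sigma,x\rangle\ge2\beta\|x\|_1\big]\ge p\qquad\text{for all }x\in\mathbb R^z.\tag{6}$$

The convex hull of such a net has support function at least $2\beta\|x\|_1$, so it contains $[-2\beta,2\beta]^z$. The map $\sigma\mapsto(\mathbf 1+\sigma)/2$ then gives $\mathcal C$. It remains to prove (6) with two values of $p$.

*First estimate.* If $\beta\ge1/4$, matching all the signs of $x$ gives $p=2^{-z}\ge e^{-16\beta^2z}$. Otherwise split the coordinates into at most $1+32\beta^2z$ groups of size at most $\lfloor1/(16\beta^2)\rfloor$. For each group $J$, we have $\mathbb E\langle\sigma_J,x_J\rangle^4\le3\|x_J\|_2^4$. By symmetry and the Paley–Zygmund inequality, with probability at least $3/32$,

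$$\langle\sigma_J,x_J\rangle\ge\tfrac12\|x_J\|_2\ge2\beta\|x_J\|_1.$$

The groups are independent, so $p=(3/32)^{1+32\beta^2z}$ works. This gives the first size bound.

*Second estimate.* By symmetry assume $x\ge0$, and put $t=\lceil(\frac12+\beta)z\rceil$. Let $\sigma$ have exactly $t$ positive entries. The average of $\langle\sigma,x\rangle$ over the cyclic shifts of $\sigma$ is $(2t/z-1)\|x\|_1\ge2\beta\|x\|_1$. At least one shift reaches this average, so we may take $p=\binom zt/(z2^z)$.

We have $\binom zt\ge2^{zH(1/2+\beta)}/(z(z+1))$. If $t-1<z/2$, this holds because $\binom zt$ is a central coefficient. Otherwise it follows from $\binom zt\ge\binom z{t-1}/z$ and $\binom zj\ge2^{zH(j/z)}/(z+1)$. Hence $p\ge2^{-R(\beta)z}/(2z^3)$ and $\log(2/p)=O(z)$, which gives the second size bound. □

## D Lower Bounds in Theorem 4

**The linear term.** Take $f$ disjoint directed cycles of length $N\ge\max(3,2/\varepsilon)$. In an $\varepsilon$-feasible system, put $\pi(v)=\sum_i(1-c_i(v))$ and $g(v)=\sum_i\ell_i(v)$. Suppose that the vertices of one cycle have total penalty less than $1/2$.

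On each edge $(u,v)$ of this cycle, $1-c_i(u)c_i(v)\le\pi(u)+\pi(v)$ and $c_i(u)c_i(v)\ge1/2$. Therefore

$$\begin{aligned}D(u,v)&\le g(u)-g(v)+\sum_i\big(1-c_i(u)c_i(v)\big)\big(\ell_i(v)-\ell_i(u)\big)_+\\&\le g(u)-g(v)+2\big(\pi(u)+\pi(v)\big)U(u,v).\end{aligned}$$

Summing around the cycle gives $N\varepsilon<2$, a contradiction. Thus

$$\Lambda(f,\varepsilon)\ge f/2.\tag{7}$$

This proves both lower bounds when $f=1$.

From now on let $f\ge2$ and $m=\lfloor f/2\rfloor$. Section 4.2 shows that $\Lambda(f,\varepsilon)$ is finite. Fix $P>\Lambda(f,\varepsilon)$ and $0<\varepsilon'<\varepsilon$. The graph of Proposition 3 has an embedding with margin $\varepsilon$ and penalty at most $P$, and its hub codes satisfy (3). Restrict these codes to $2m$ hubs $w_1,\dots,w_{2m}$.

**The bound in (1).** We use Gluskin's Gaussian method [9]. See [10] for related bounds on the total length of a polytope's vertices.

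Define $q_i\in[-1,1]^m$ by $q_i(j)=c_i(w_{2j-1})-c_i(w_{2j})$. Then

$$q_i(j)^2\le\big(1-c_i(w_{2j-1})\big)+\big(1-c_i(w_{2j})\big),$$

so $\sum_i\|q_i\|_2^2\le P$. Applying (3) to $(y_1,-y_1,\dots,y_m,-y_m)$ gives

$$\max_i|\langle q_i,y\rangle|\ge2\varepsilon'\|y\|_1\qquad\text{for all }y\in\mathbb R^m.$$

Let $y$ be standard Gaussian and put $t=\varepsilon'm/3$. Šidák's inequality [19] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Bounding the Gaussian density by its maximum, we obtain

$$\prod_i\Pr\big[|\langle q_i,y\rangle|\le t\big]\le\Pr\big[\|y\|_1\le m/6\big]\le\frac{(m/3)^m}{m!\,(2\pi)^{m/2}}\le e^{-m}.$$

For a standard normal $Z$ and every $a>0$,

$$-\ln\Pr\big[|Z|\le1/a\big]\le Ca^2e^{-1/(4a^2)}.$$

Indeed, the left side is continuous, is $O(e^{-1/(2a^2)})$ as $a\to0$, and is $O(\ln a)$ as $a\to\infty$. Apply this to each nonzero $q_i$ with $a=\|q_i\|_2/t\le\sqrt m/t$. We get $m\le CPt^{-2}e^{-t^2/(4m)}$, that is,

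$$P\ge\kappa\,\varepsilon'^2m^3e^{\varepsilon'^2m/36}.$$

Let $P\downarrow\Lambda(f,\varepsilon)$ and $\varepsilon'\uparrow\varepsilon$, and use $m\ge f/3$. This proves the lower bound in (1) when $\varepsilon f\ge1$. When $\varepsilon f<1$, the bound follows from (7).

**The bound in (2).** Let $x\in\{\pm1\}^{2m}$ have coordinate sum zero. By (3), some dimension $i$ satisfies $|\langle c_i,x\rangle|\ge2m\varepsilon'$. We say that $i$ *covers* $x$. Since $\langle\mathbf 1,x\rangle=0$, a covering dimension satisfies

$$\|\mathbf 1-c_i\|_1\ge2m\varepsilon'\qquad\text{and}\qquad|\langle2c_i-\mathbf 1,x\rangle|\ge4m\varepsilon'.$$

The entries of $2c_i-\mathbf 1$ lie in $[-1,1]$. By the Chernoff bound, the fraction of all sign vectors that satisfy the second inequality is at most

$$2\inf_{\lambda>0}\big(e^{-2\varepsilon'\lambda}\cosh\lambda\big)^{2m}=2\cdot2^{-2mR(\varepsilon')}.$$

At least a $1/(2m+1)$ fraction of sign vectors have sum zero, and each must be covered. Every covering dimension costs at least $2m\varepsilon'$, so

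$$P\ge2m\varepsilon'\cdot\frac{2^{2mR(\varepsilon')}}{2(2m+1)}\ge\frac{\varepsilon'}{6}\,2^{R(\varepsilon')f}.$$

The last step uses $m\ge1$, $2m\ge f-1$ and $R\le1$. Taking the same limits proves the lower bound in (2), and completes the proof of Theorem 4. □
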